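# A necessary and sufficient condition for root-N DOA estimation in Poisson impulsive noise of unknown amplitudes and orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

The measure-transformed MUSIC (MT-MUSIC) algorithm recovers the signal subspace in spherical compound Gaussian noise. In this paper, we ask how far sphericity can be relaxed when any algorithm is allowed. We consider white Gaussian noise plus a Poisson number of impulses, each a rescaled and unitarily rotated copy of an arbitrary random vector $\xi$. The impulse rate and the law of the amplitudes and rotations are unknown. The noise obeys a quantile-type level bound and need not have moments. We assume a regular array, fewer sources than sensors, and signals with bounded kurtosis and well-conditioned covariance. We prove that the minimax mean-squared error (MSE) of direction estimation from $N$ i.i.d. snapshots is $O(1/N)$ if and only if $\mathrm E[\xi\xi^H\mid\|\xi\|]$ is a multiple of the identity. If this condition fails and $\xi$ has moments of all orders, no polynomial rate is attainable, even when $\xi$ is spatially white. When it holds, the rate $1/N$ is attained by a bounded-influence version of MUSIC that does not use the law of $\xi$. This algorithm also covers all spherical noises, all noises that are i.i.d. across sensors, and their independent sums. For $p$ sensors, at fixed signal and noise levels, its subspace error is $O(\sqrt{p\log p/N})$.

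**Keywords:** Array processing; DOA estimation; Impulsive noise; Minimax bounds; Probability measure transform; Robust statistics

## 1. Introduction

MUSIC [1] estimates directions of arrival (DOAs) from the eigenvectors of the sample covariance matrix (SCM). It rests on two facts: covariances of independent vectors add, and white noise contributes only a multiple of the identity. In impulsive noise the covariance may be infinite, or dominated by events too rare to be observed.

Robust versions of MUSIC therefore replace the SCM. The theory of sign, rank and M-estimator versions [2,3], and the corresponding semiparametric bounds [4], concern spherical noise or elliptical snapshots. Methods based on fractional moments [5,6] concern stable noise with a finite mean. Physical interference, however, is commonly modelled as a Poisson superposition of impulses [7]. When impulses hit single sensors, or arrive as plane waves, the noise is not spherical.

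Todros and Hero [8] introduced MT-MUSIC, which reweights the snapshots before forming the covariance. Halay and Todros [9] derived its asymptotic MSE and used it to select the weight. They also showed that every positive radial weight preserves the noise subspace in spherical compound Gaussian (CG) noise. Their proof examines the second moment of a snapshot *conditional on its norm*.

This paper shows that the same conditional moment, applied to a single impulse, decides whether the usual MSE rate $1/N$ is attainable. We call an impulse *MT-white* if this moment is a multiple of the identity. For Poisson impulses of unknown rate, amplitudes and orientations, and under the array, signal and level conditions of Sections 2.1 and 3.1, MT-whiteness is necessary and sufficient. If the impulse shape has moments of all orders, there are no intermediate rates: the minimax MSE is either of order $1/N$, or eventually larger than every negative power of $N$.

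Sufficiency requires a different algorithm, because robust radial weights can fail even in bounded i.i.d. sensor noise. We use a spherical average of the logarithm of the empirical characteristic function. For this matrix we prove a finite-sample bound, with absolute constants, that applies to every distribution at a suitable frequency.

The log-characteristic function has been used in source separation [10], and the empirical characteristic function in MUSIC [11]. The closest statistical work is that of Belomestny, Trabs and Tsybakov [12]. They recover a Gaussian covariance under unknown additive noise from the log-characteristic function at high frequencies, and obtain logarithmic rates. We work at a fixed low frequency, where the noise cancels exactly and the signal need not be Gaussian. Our lower bounds use the idea of [12,13] that jumps can imitate a Gaussian component. The additional difficulty is that the imitation must be built from one prescribed impulse shape. Finally, the importance of additivity for robust scatter matrices was stressed in [14], and weakly continuous affine equivariant ones cannot be additive [15]. Our matrix is only unitarily equivariant.

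Section 2 recalls MT-MUSIC and shows its limitation. Section 3 presents the main theorem and the algorithm. Section 4 gives examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Measure-transformed MUSIC: review and a limitation

We write $\langle t,x\rangle=\mathrm{Re}\{t^Hx\}$. For a matrix $H$, $\|H\|$ is the spectral norm, $\|H\|_F$ is the Frobenius norm, and $H^\circ=H-(\operatorname{tr}H/p)I$.

### 2.1. Array model

An array of $p$ sensors receives $q<p$ signals. The snapshots $x_1,\dots,x_N$ are i.i.d. copies of
$$x=As+w,\qquad A=[a(\theta_1),\dots,a(\theta_q)].\tag{1}$$
The signal $s\in\mathbb C^q$ has zero mean and non-singular covariance $\Sigma_s$. The noise $w\in\mathbb C^p$ is independent of $s$. Let $P_A$ be the projector onto the range of $A$, and let $P_A^\perp=I-P_A$. The following conditions are used where indicated.

**(A-1)** The steering vector $a(\cdot)$ is twice continuously differentiable on a compact interval $\Theta$. Any $p$ steering vectors with distinct DOAs are linearly independent.

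**(A-2)** The vector $\theta$ belongs to a compact set $\mathcal T\subset\mathbb R^q$ with non-empty interior. At each point of $\mathcal T$, the DOAs $\theta_1<\dots<\theta_q$ are interior to $\Theta$, and $P_A^\perp\dot a(\theta_k)\ne0$ for all $k$.

**(A-3)** $\mathrm E|d^Hs|^4\le\kappa(\mathrm E|d^Hs|^2)^2$ for all $d\in\mathbb C^q$.

Circular Gaussian signals and independent 4-QAM signals satisfy A-3 with $\kappa=2$.

### 2.2. The MT-MUSIC algorithm

Given a Hermitian matrix, let $\hat P$ project onto its $q$ leading eigenvectors. MUSIC returns the ordered locations $\hat\theta$ of the $q$ deepest local minima of $\|(I-\hat P)a(\vartheta)\|^2$ on $\Theta$. If there are too few, it returns a fixed point of $\mathcal T$.

MT-MUSIC applies this step to an estimate of the MT-covariance. For a symmetrically distributed $x$ and a radial MT-function $u(x)=h(\|x\|^2)$, this matrix is
$$\Sigma_x^{(u)}=\mathrm E[u(x)xx^H]/\mathrm E[u(x)].\tag{2}$$
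In spherical CG noise it equals $AJA^H+\gamma I$ with $J\succ0$ [9, Theorem 2].

### 2.3. Non-spherical noise

**Proposition 1.** *Consider a half-wavelength uniform linear array (ULA) with $p\ge3$, and two sources at $\pm\vartheta$, where $0<(p-1)\sin\vartheta<1$. Let $h:(0,\infty)\to(0,\infty)$ be continuous. Suppose that the range of $A$ is invariant under (2) whenever $s$ is bounded and symmetric, $w$ has bounded i.i.d. circular entries, and $\|x\|$ is bounded away from zero. Then $h$ is affine.* [Proved in Appendix A.]

Hence the Gaussian weight of [8], the weights $\|x\|^{-\omega}$, $\omega>0$, of [9], and the sign covariance each give the wrong subspace in some such model.

## 3. Attainable MSE in impulsive noise

We first state the characterization, and then develop the algorithm behind its positive half.

### 3.1. A necessary and sufficient condition

**Definition 1.** Let $\xi\in\mathbb C^p$ be a random vector, called the impulse shape. The class $\mathcal W(\xi)$ consists of the noises
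$$w=\sigma_0z+\sum_jc_jU_j\xi_j.\tag{3}$$
Here $\sigma_0\ge0$, $z\sim\mathcal{CN}(0,I)$, and the $\xi_j$ are copies of $\xi$. The pairs $(c_j,U_j)$ form a Poisson process on $(0,\infty)\times\mathrm U(p)$ with an arbitrary finite intensity measure $M$. All these ingredients are independent.

**Definition 2.** The shape $\xi$ is *MT-white* if $\mathrm E[\xi\xi^H\mid\|\xi\|]=\|\xi\|^2I/p$ almost surely.

Equivalently, $\mathrm E[h(\|\xi\|^2)\xi\xi^H]$ is a multiple of $I$ whenever $h(\|\xi\|^2)\|\xi\|^2$ is bounded.

A uniform error bound requires some limit on the noise strength. For any random vector $x$, put
$$\alpha(x)=\left\|\mathrm E\,\frac{xx^H}{1+\|x\|^2/p}\right\|.\tag{4}$$
Then $\alpha(x)\le p$ and $\alpha(x)\le\|\mathrm Exx^H\|$. Moreover, $\alpha(rx)$ decreases to zero as $r\downarrow0$.

**Definition 3.** A noise $w$ has *level at most $\sigma$* if $\alpha((w-b)/\sigma)\le c_*=1/1600$ for some $b\in\mathbb C^p$.

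Every distribution has a finite level. The quantile condition $\Pr(\|w\|^2>c_*\sigma^2/2)\le c_*/(2p)$ is sufficient, so no moment is restricted. Numerical constants have not been optimized.

Fix $\sigma>0$, $\kappa\ge2$ and $0<s_-\le s_+$. Define the minimax MSE
$$\mathcal R_N(\xi)=\inf_{\hat\theta}\ \sup\ \mathrm E\|\hat\theta-\theta\|^2.\tag{5}$$
The supremum is over $\theta\in\mathcal T$, signals that satisfy A-3 and $s_-I\preceq\Sigma_s\preceq s_+I$, and noises in $\mathcal W(\xi)$ of level at most $\sigma$. The infimum is over all estimators, which may use the law of $\xi$ and the constants defining the class.

**Theorem 1.** *Assume A-1 and A-2, and let $\xi$ be any random vector.*

*(a) If $\xi$ is MT-white, then $c/N\le\mathcal R_N(\xi)\le C/N$, with positive constants that do not depend on $N$ or $\xi$. The upper bound is attained by the algorithm of Section 3.2.*

*(b) If $\xi$ is not MT-white, then $N\mathcal R_N(\xi)\to\infty$.*

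*(c) If $\xi$ is not MT-white and has moments of all orders, then $N^\gamma\mathcal R_N(\xi)\to\infty$ for every $\gamma>0$. If also $\mathrm E\xi\xi^H$ is a multiple of $I$, this remains true when (5) is restricted to zero-mean, spatially white noises with moments of all orders.*

[Proved in Appendix E.]

Parts (b) and (c) hold however small $\sigma$ is. In their proofs, weak impulses imitate the change in signal covariance caused by moving a source. The strong impulses that would reveal the imitation are too rare to do so.

### 3.2. The log-MUSIC algorithm

Let $v$ be uniform on the unit sphere of $\mathbb C^p$, and let $Q(z)=zz^H/\|z\|^2-I/p$, with $Q(0)=0$. For a function $f$ on the sphere, define
$$\Pi f=(p+1)\,\mathrm E_v[Q(v)f(v)].$$
Let $\varphi_x(t)=\mathrm Ee^{i\langle t,x\rangle}$ and $\psi_x=-\log|\varphi_x|$. Call $r>0$ *admissible* for $x$ if $\varphi_x$ has no zero in the ball $\|t\|\le r$. All small radii are admissible. Define
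$$L_r(x)=\frac{4p}{r^2}\Pi[\psi_x(r\,\cdot)],\qquad \hat L_r=-\frac{4p}{r^2}\Pi\big[\log\max\{|\hat\varphi(r\,\cdot)|,\tfrac12\}\big],\tag{6}$$
where $\hat\varphi(t)=N^{-1}\sum_ne^{i\langle t,x_n\rangle}$. By *log-MUSIC* we mean MUSIC applied to $\hat L_r$.

The matrix $L_r$ is additive over independent vectors and invariant under shifts. It satisfies $L_r(Ux)=UL_r(x)U^H$ for unitary $U$.

**Definition 4.** A noise $w$ is *log-white* if $L_r(w)=0$ for every admissible $r$.

**Theorem 2.** *(a) If $\xi$ is MT-white, every noise in $\mathcal W(\xi)$ is log-white.*

*(b) In model (1) with log-white noise, for every radius $r$ admissible for $x$,*
$$L_r(x)=(AJ_rA^H)^\circ,\tag{7}$$
*where $J_r$ is Hermitian and $J_r\to\Sigma_s$ as $r\downarrow0$. If A-3 holds and $16\kappa r^2\|A\Sigma_sA^H\|\le1$, then $\frac12\Sigma_s\preceq J_r\preceq\frac32\Sigma_s$.*

[Proved in Appendix B.]

Formula (15) below shows that $L_r(w)$ is the traceless part of a radially weighted covariance of the *individual impulses*. In this sense, the logarithm moves the measure transform from the snapshots to the unobserved impulses.

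### 3.3. Finite-sample performance analysis

The next theorem does not use model (1).

**Theorem 3.** *Let $x\in\mathbb C^p$, $p\ge2$, have any distribution, and suppose that $\alpha(r(x-b))\le1/200$ for some $b$. Then $r$ is admissible. For every $\Lambda\ge\log(4p)$, with probability at least $1-4pe^{-\Lambda}$,*
$$\|\hat L_r-L_r(x)\|\le\frac C{r^2}\left(\sqrt{\frac{p\Lambda}N}+\frac{p\Lambda}N\right),\tag{8}$$
*where $C$ is an absolute constant. Replacing any $\epsilon N$ snapshots by arbitrary vectors changes $\hat L_r$ by at most $32p\epsilon/r^2$.*

**Corollary 1.** *In model (1), let $A$ have full column rank, let A-3 hold, and let $w$ be log-white with level at most $\sigma$. Let $\lambda_q$ be the smallest non-zero eigenvalue of $A\Sigma_sA^H$, and let $\bar\lambda$ bound the largest. Take $r^{-2}=\sigma^2+3200\kappa\bar\lambda$. Then, with the probability stated in Theorem 3,*
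$$\|\hat P-P_A\|\le C\,\frac{\sigma^2+\kappa\bar\lambda}{\lambda_q}\sqrt{\frac{p\Lambda}N},\tag{9}$$
*where $C$ is an absolute constant.*

[Both are proved in Appendix C.]

For comparison, take one Gaussian source with $\lambda_1\le\sigma_w^2$ in white Gaussian noise of power $\sigma_w^2$. In the real-valued version of this model, the minimax error for an unstructured direction has order $\min\{1,(\sigma_w^2/\lambda_1)\sqrt{p/N}\}$ [16]. Here the level is at most $40\sigma_w$, so (9) gives that order up to $\sqrt{\log p}$. The same bound holds for every log-white noise of that level.

### 3.4. Asymptotic MSE and selection of the radius

**Proposition 2.** *Assume A-1, A-2 and log-white noise. Fix $r$ such that $|\varphi_x|>1/2$ on the ball $\|t\|\le r$ and $J_r\succ0$; every small $r$ qualifies. Then*
$$\sqrt N(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,R_r),\qquad R_r=\mathrm E[\eta_r(x)\eta_r(x)^T],$$
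*where $\eta_r$ is the bounded function*
$$[\eta_r(y)]_k=\frac{\mathrm{Re}\{\dot a^H(\theta_k)P_A^\perp Z_r(y)(AJ_rA^H)^\dagger a(\theta_k)\}}{\dot a^H(\theta_k)P_A^\perp\dot a(\theta_k)},\qquad Z_r(y)=-\frac{4p}{r^2}\Pi\!\left[\frac{e^{ir\langle\cdot,y\rangle}}{\varphi_x(r\,\cdot)}\right].\tag{10}$$
*Moreover, $R_r$ has a consistent estimate $\hat R_r$ computed from the same snapshots.* [Proved in Appendix D.]

The MSE-based selection of [9] therefore carries over. Among finitely many qualifying radii, choose the one that minimizes $\operatorname{tr}\hat R_r$. If $\operatorname{tr}R_r$ has a unique minimizer among them, it is selected with probability tending to one.

## 4. Examples

The examples in this section are analytical.

### 4.1. Noises covered by log-MUSIC

Suppose that $|\varphi_w|$ is invariant under an irreducible group of unitary matrices. Then the traceless matrix $L_r(w)$ commutes with the group, and vanishes by Schur's lemma. The algorithm need not know the group. This covers:

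- every spherical noise, including the CG noises of [8,9];
- every noise with i.i.d. entries, symmetric or not, by invariance of $|\varphi_w|$ under signed permutations;
- the noise $\mathrm{diag}(\tau)z$, where $z\sim\mathcal{CN}(0,I)$ and $\tau$ is any independent exchangeable texture vector.

If the law of $w$ is itself invariant, then $\alpha(w/\sigma)=\mathrm E[\|w\|^2/(p\sigma^2+\|w\|^2)]$. In that case $\sigma^2$ in (9) can be taken as an absolute constant times a fixed quantile of $\|w\|^2/p$.

Every white shape of constant norm is MT-white. One example is an impulse on a uniformly chosen sensor. Another is a plane wave $a(\vartheta)$ on a half-wavelength ULA, with $\sin\vartheta$ uniform on $[-1,1]$. Independent sums of all these noises remain log-white, even when the summands share no symmetry.

### 4.2. A white shape that is not MT-white

Let $e_1,\dots,e_p$ be the standard basis. Let $\xi=2e_1$ with probability $1/(4p-3)$, and $\xi=e_j$ with probability $4/(4p-3)$ for each $j\ge2$. Then $\mathrm E\xi\xi^H=4I/(4p-3)$, but all impulses of norm $2$ lie on one line. By Theorem 1(c), no estimator attains a polynomial rate over $\mathcal W(\xi)$.

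### 4.3. Computational load

The spherical average in $\hat L_r$ may be replaced by an average over $p^2N$ independent directions. Before multiplication by $4p/r^2$, each summand has norm and matrix variance $O(p)$. The inequality (19) below then shows that the added error has the order of (8). This implementation takes $O(p^3N^2+p^4N)$ operations, followed by the usual MUSIC search.

## 5. Conclusion

Within the class (5), MT-whiteness of the impulse shape is exactly the condition for an MSE of order $1/N$. Ordinary spatial whiteness does not guarantee any polynomial rate. The positive results extend to all log-white noises, with a radius chosen from upper bounds on the noise level, signal power and kurtosis. The converse is a minimax statement about Poisson noise with unknown amplitudes and orientations. It does not exclude faster rates in smaller models, such as those with a known orientation.

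## Appendix

### A. Proof of Proposition 1

Index the sensors by $j=-(p-1)/2,\dots,(p-1)/2$, and put $\omega=\pi\sin\vartheta$. The range of $A$ is spanned by the orthogonal vectors $b$ and $d$, where $b_j=\cos\omega j>0$ and $d_j=\sin\omega j$.

Let $y$ be a non-zero real multiple of $d$. Let $As$ equal $\pm y$ with probability $1-\eta$, and $\pm\|y\|b/\|b\|$ otherwise, with a fair sign. Let each noise entry equal $\rho e^{i\beta}$ with probability $\epsilon$ and zero otherwise, where $\beta$ is a uniform phase and $\sqrt p\rho<\|y\|$.

The vector $P_A^\perp\mathrm E[h(\|x\|^2)xx^H]b$ is a polynomial in $(\epsilon,\eta)$ that vanishes on $(0,1)^2$. Since $y^Hb=0$, the vanishing of its coefficient of $\epsilon^1\eta^0$ says that $(h_jb_j)_j$ lies in the range of $A$, where
$$h_j=\mathrm E\,h(\|y\|^2+\rho^2+2\rho|y_j|\cos\beta).$$
This vector is even in $j$, so it is a multiple of $b$. Hence $h_j$ does not depend on $j$.

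Fix $T=\|y\|^2+\rho^2$, and let $F(t)=\mathrm Eh(T+t\cos\beta)$. Varying $\rho$ gives $F(t)=F(\lambda t)$ for all small $t>0$, where $\lambda=\min_j|d_j|/\max_j|d_j|<1$. By iteration, $F(t)=h(T)$ for all small $t$.

This mean-value property holds at every $T>0$. On any compact interval, subtract the chord from $h$. A positive maximum would violate the property at the leftmost maximizer, and the same argument excludes a negative minimum. Thus $h$ is affine. □

### B. Proof of Theorem 2

We first collect the properties of $\Pi$. Norms $\|f\|_2$ and $\|f\|_4$ refer to the uniform law on the sphere, and $\mathsf e_z(v)=e^{i\langle v,z\rangle}$. We use the standard identity
$$\mathrm E_v[vv^H(v^HBv)]=\frac{B+(\operatorname{tr}B)I}{p(p+1)}.\tag{11}$$

**Lemma 1.** *We have $\|\Pi f\|_F\le\sqrt{1+1/p}\,\|f\|_2$. Also*
$$\Pi\mathsf e_z=-k(\|z\|)Q(z),\qquad |k(\rho)|\le2\min\{1,\rho^2/p\},\tag{12}$$
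*where $k$ is real, even and smooth, with bounded derivatives of every order. For any random vector $x$ and unit vector $b$,*
$$\mathrm E\|(\Pi\mathsf e_x)b\|^2\le(8\alpha(x)+2)/p.\tag{13}$$

*Proof.* For traceless $B$, we have $\operatorname{tr}(B\,\Pi f)=(p+1)\mathrm E_v[v^HBv\,f(v)]$. By (11), $\mathrm E_v|v^HBv|^2=\|B\|_F^2/(p(p+1))$. The Cauchy–Schwarz inequality gives the first claim.

The traceless matrix $\Pi\mathsf e_z$ commutes with all unitaries that fix $z$, so it is a multiple of $Q(z)$. Since $Q$ is even,
$$k(\rho)=-\frac{p(p+1)}{p-1}\,\mathrm E_v\big[(|v_1|^2-1/p)\cos(\rho\,\mathrm{Re}\,v_1)\big].$$
This gives the stated regularity. For the bound on $k$, apply the first claim to $\cos\langle v,z\rangle$ and to $\cos\langle v,z\rangle-1$, using $\|Q(z)\|_F^2=1-1/p$ and $\mathrm E_v\langle v,z\rangle^4\le3\|z\|^4/(4p^2)$. Finally,
$$\|(\Pi\mathsf e_z)b\|^2\le k^2(\|z\|)\left(\frac{|b^Hz|^2}{\|z\|^2}+\frac1{p^2}\right)\le\frac{8|b^Hz|^2}{p+\|z\|^2}+\frac4{p^2},$$
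which yields (13). □

**Proof of the Theorem.** (a) Define the jump measure $\nu_M=\int\mathrm{law}(cU\xi)\,dM(c,U)$. The noise (3) satisfies
$$\log\varphi_w(t)=-\sigma_0^2\|t\|^2/4+\int(e^{i\langle t,z\rangle}-1)\,d\nu_M(z).\tag{14}$$
By (12),
$$L_r(w)=\frac{4p}{r^2}\int k(r\|z\|)Q(z)\,d\nu_M(z).\tag{15}$$
This vanishes when $\mathrm E[Q(\xi)\mid\|\xi\|]=0$.

(b) By additivity, $L_r(x)=L_r(y)$ with $y=As$. The function $\psi_y$ is twice continuously differentiable on the ball. Define the Hermitian matrix $H_y(t)$ by $b^HH_y(t)b=(\partial_b^2+\partial_{ib}^2)\psi_y(t)$, where $\partial_b$ is the real directional derivative. For a unit vector $b$, two integrations by parts give
$$\int_{\|t\|\le r}(r^2-\|t\|^2)\,b^HH_yb\,dt=2rS_r\,\mathrm E_v[|b^Hv|^2\psi_y(rv)]-4\int_{\|t\|\le r}\psi_y\,dt,$$
where $S_r$ is the area of the sphere of radius $r$. The weight $r^2-\|t\|^2$ has integral $r^3S_r/(2p(p+1))$. Writing $\mathrm E_t$ for the normalized weighted average, we obtain $L_r(y)=(\mathrm E_tH_y(t))^\circ$.

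Since $\psi_y(t)=\psi_s(A^Ht)$, equation (7) holds with $J_r=\mathrm E_tH_s(A^Ht)$. Continuity and $H_s(0)=\Sigma_s$ give $J_r\to\Sigma_s$.

For the last claim, put $Y=\langle t,As\rangle$ and $\varphi=\mathrm Ee^{iY}$. Then
$$d^HH_s(A^Ht)d=\mathrm{Re}\left\{\frac{\mathrm E[|d^Hs|^2e^{iY}]}{\varphi}-\sum_{d'\in\{d,id\}}\frac{(\mathrm E[\langle d',s\rangle e^{iY}])^2}{\varphi^2}\right\}.$$
Let $V=d^H\Sigma_sd$ and $\tau^2=r^2\|A\Sigma_sA^H\|\ge\mathrm EY^2$. The zero mean of $s$ and the Cauchy–Schwarz inequality give
$$|\varphi-1|\le\tfrac12\tau^2,\qquad\big|\mathrm E[|d^Hs|^2e^{iY}]-V\big|\le\sqrt\kappa\,\tau V,\qquad\sum_{d'}\big|\mathrm E[\langle d',s\rangle e^{iY}]\big|^2\le\tau^2V.$$
For $\sqrt\kappa\,\tau\le1/4$, it follows that
$$|d^HH_s(A^Ht)d-V|\le V\left[\frac{\sqrt\kappa\,\tau+\tau^2/2}{1-\tau^2/2}+\frac{\tau^2}{(1-\tau^2/2)^2}\right]\le\frac V2.$$
Averaging over $t$ completes the proof. □

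### C. Proofs of Theorem 3 and Corollary 1

In this part, $C$ denotes absolute constants. We need one lemma.

**Lemma 2.** *If $x$ and $y$ are independent, then $\alpha(x+y)\le8\alpha(x)+4\alpha(y)$. A sum of $n$ independent vectors, each with $\alpha\le1$, has $\alpha\le12n^4$.*

*Proof.* Consider the event $|y^Hx|^2\le\frac14\|y\|^2(p+\|x\|^2)$. By Markov's inequality conditional on $y$, it fails with probability at most $4\alpha(x)/p$. On this event,
$$p+\|x+y\|^2\ge\tfrac12(p+\|x\|^2+\|y\|^2).$$
Hence, for a unit vector $b$,
$$\frac{|b^H(x+y)|^2}{p+\|x+y\|^2}\le\frac{4|b^Hx|^2}{p+\|x\|^2}+\frac{4|b^Hy|^2}{p+\|y\|^2}.$$
Off the event, the left side is at most one. Taking expectations proves the first claim. Repeated halving of the sum gives the bound $12^{\lceil\log_2n\rceil}\le12n^4$. □

**Proof of the Theorem.** By shifting and scaling, take $b=0$ and $r=1$. Write $\varphi=\varphi_x$.

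*Step 1: splitting the characteristic function.* Let $x'=x\mathbb 1\{\|x\|^2\le p\}$. By (4), both $\|\mathrm Ex'x'^H\|$ and $\Pr(\|x\|^2>p)$ are at most $2\alpha(x)\le0.01$. Let $\zeta$ have law $8\Pr(x\in\cdot\,,\|x\|^2>p)$ away from the origin, with the remaining mass at the origin. Then $\alpha(\zeta)\le1$ and
$$\varphi=\varphi_{x'}+(\varphi_\zeta-1)/8.$$
The first term is $0.1$-Lipschitz, and the second has modulus at most $0.02$. Thus $|\varphi-1|\le0.12$ on the unit ball, which proves admissibility.

Let $\bar\varphi=\mathrm E_v\varphi_{x'}(v)$, a real number in $[0.9,1]$, and put $\tilde\varphi=\bar\varphi+(\varphi_\zeta-1)/8$. The Poincaré inequality on the sphere, $\mathrm{Var}f\le\mathrm E\|\nabla f\|^2/(2p-1)$, gives $\|\varphi-\tilde\varphi\|_2\le p^{-1/2}$. Both functions have modulus at least $0.88$, so
$$\|1/\varphi-1/\tilde\varphi\|_2\le2p^{-1/2}.\tag{16}$$

*Step 2: the matrix variance.* Let $Z(x)=\Pi(\mathsf e_x/\varphi)$. Replacing $v$ by $-v$ conjugates $\mathsf e_x/\varphi$, so $Z=\Pi\,\mathrm{Re}(\mathsf e_x/\varphi)$ is Hermitian. Also $\mathrm EZ=\Pi1=0$ and $\|Z\|\le3$.

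Expand $1/\tilde\varphi$ as a geometric series in $\varphi_\zeta$. With independent copies $\zeta_j$ of $\zeta$,
$$\mathsf e_x/\tilde\varphi=\sum_{n\ge0}\beta_n\,\mathrm E[\mathsf e_{x+\zeta_1+\dots+\zeta_n}\mid x],\qquad|\beta_n|\le\tfrac43\,6^{-n}.$$
Lemmas 1 and 2, the bound (16), and the inequalities of Minkowski and Jensen give, for every unit vector $d$,
$$(\mathrm E\|Zd\|^2)^{1/2}\le\frac4{\sqrt p}+\sum_{n\ge0}|\beta_n|\left(\frac{96(n+1)^4+2}p\right)^{1/2}.$$
Therefore
$$\|\mathrm EZ^2\|\le C/p.\tag{17}$$

*Step 3: concentration.* For any complex $z$ with $|z|\le1$,
$$\left|\log\max\{|z|,\tfrac12\}-\log|\varphi|-\mathrm{Re}\,\frac{z-\varphi}{\varphi}\right|\le C|z-\varphi|^2.$$
This follows from Taylor's formula if $|z-\varphi|\le1/4$, and from boundedness otherwise. By Lemma 1,
$$\Big\|\hat L_1-L_1(x)+\frac{4p}N\sum_nZ(x_n)\Big\|\le Cp\,\|\hat\varphi-\varphi\|_4^2.\tag{18}$$

The summands of $\hat\varphi$ have modulus one, so $\mathrm E\|\hat\varphi-\varphi\|_4^4\le C/N^2$. Changing one snapshot changes $\|\hat\varphi-\varphi\|_4$ by at most $2/N$. By the bounded differences inequality [17], this norm exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$. The right side of (18) is thus at most $Cp\Lambda/N$, except with probability $e^{-\Lambda}$.

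The matrix Bernstein inequality [18] states that i.i.d. centered Hermitian matrices with $\|Z_n\|\le R$ satisfy
$$\Pr\Big(\Big\|\sum_nZ_n\Big\|\ge t\Big)\le2p\exp\left(-\frac{t^2/2}{N\|\mathrm EZ^2\|+Rt/3}\right).\tag{19}$$
Together with (17) and (18), this proves (8).

Finally, replacing $\epsilon N$ snapshots changes $\hat\varphi$ by at most $2\epsilon$, and the clipped logarithm by at most $4\epsilon$. Lemma 1 gives the last claim. □

**Proof of the Corollary.** With $b$ as in Definition 3, Lemma 2 gives $\alpha(r(x-b))\le8r^2\bar\lambda+4c_*\le1/200$. By Theorem 2, $P_A$ is the leading spectral projector of $L_r(x)$, with an eigenvalue gap of at least $\lambda_q/2$. The Davis–Kahan theorem [19] gives $\|\hat P-P_A\|\le4\|\hat L_r-L_r(x)\|/\lambda_q$. If $p\Lambda\le N$, then (9) follows from (8). Otherwise it follows from $\|\hat P-P_A\|\le1$. □

### D. Proof of Proposition 2

**Lemma 3.** *Under A-1 and A-2, $\|\hat\theta-\theta\|\le C\|\hat P-P_A\|$, where $C$ depends only on the array and $\mathcal T$.*

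*Proof.* Let $D=a^HP_A^\perp a$ and $\hat D=a^H(I-\hat P)a$, as functions on $\Theta$. The function $D$ vanishes only at the true DOAs, where $D''=2\|P_A^\perp\dot a\|^2>0$. By compactness, there are an $\epsilon>0$, uniform over $\mathcal T$, and disjoint closed intervals around the DOAs, such that $D''\ge3\epsilon$ on these intervals and $D\ge3\epsilon$ off their interiors.

The function $\hat D-D$ and its first two derivatives are bounded by $C\|\hat P-P_A\|$. If this bound is below $\epsilon$, the $q$ deepest local minima of $\hat D$ lie one in each interval, and $|\hat\theta_k-\theta_k|\le|\hat D'(\theta_k)|/(2\epsilon)$. Since $D'(\theta_k)=0$, the claim follows. Otherwise it follows from the boundedness of $\Theta$. □

**Proof of the Proposition.** The argument for (18) applies with a constant that depends on $\min|\varphi_x|-1/2$. Thus
$$\Delta:=\hat L_r-L_r(x)=N^{-1}\sum_nZ_r(x_n)+O_P(1/N).$$
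Put $G=(AJ_rA^H)^\dagger$. First-order perturbation of an isolated spectral projector gives
$$\hat P-P_A=P_A^\perp\Delta G+G\Delta P_A^\perp+O(\|\Delta\|^2).$$
Hence $\hat D'(\theta_k)=-2\,\mathrm{Re}\{\dot a^H(\theta_k)P_A^\perp\Delta Ga(\theta_k)\}+O_P(1/N)$. Lemma 3 and the mean-value theorem yield
$$\hat\theta-\theta=N^{-1}\sum_n\eta_r(x_n)+o_P(N^{-1/2}).$$
The summands are centered and bounded, so the central limit theorem applies.

To define $\hat\eta_r$, replace $\theta$, $P_A$ and $1/\varphi_x$ in (10) by $\hat\theta$, $\hat P$ and $\mathbb 1\{|\hat\varphi|>1/2\}/\hat\varphi$. Replace $G$ by $\sum_{k\le q}\hat u_k\hat u_k^H/(\hat l_k-\hat l_p)$, where $(\hat l_k,\hat u_k)$ are the eigenpairs of $\hat L_r$ in decreasing order. All these estimates converge in probability, the third in $L^2$ of the sphere. By Lemma 1, $\hat\eta_r\to\eta_r$ uniformly, in probability. Hence $\hat R_r=N^{-1}\sum_n\hat\eta_r(x_n)\hat\eta_r(x_n)^T$ is consistent. □

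### E. Proof of Theorem 1

The converse uses three lemmas, in which $\xi$ is not MT-white. There is then a traceless Hermitian matrix $B_0$ for which the finite signed measure
$$m(d\rho)=\mathrm E\big[\operatorname{tr}(B_0Q(\xi));\ \|\xi\|\in d\rho\big]$$
on $(0,\infty)$ is non-zero. Let $m_0$ be the law of $\|\xi\|$ restricted to $(0,\infty)$. We write $\circledast$ for multiplicative convolution, and $dU$ for the Haar probability measure.

For a traceless Hermitian $B$ and a finite signed measure $\tau$ on $(0,\infty)$, define a signed measure on $\mathbb C^p$ by
$$\int F\,d\nu_B[\tau]=p(p+1)\int\mathrm E_v[v^HBv\,F(\rho v)]\,\tau(d\rho).$$
It is symmetric and has total mass zero. By (12), and by (11) when $\tau$ has bounded support,
$$\int e^{i\langle t,z\rangle}d\nu_B[\tau]=-p\,\frac{t^HBt}{\|t\|^2}\int k(\rho\|t\|)\,d\tau,\qquad\int\langle t,z\rangle^2d\nu_B[\tau]=\frac{t^HBt}2\int\rho^2d\tau.\tag{20}$$

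The first lemma shows that mixing rotations isolates the part of $\xi$ described by $m$.

**Lemma 4.** *Let $\chi_B(U)=(p^2-1)\operatorname{tr}(BUB_0U^H)$, and let $\mu$ be a finite signed measure on $(0,\infty)$. The signed intensity $\chi_B(U)\,dU\,\mu(dc)$ has jump measure $\nu_B[\mu\circledast m]$.*

*Proof.* Fix a unit vector $e$. Then $v=Ue$ is uniform. The conditional mean of $UB_0U^H$ given $v$ is traceless and commutes with all unitaries fixing $v$. Its quadratic form at $v$ is $e^HB_0e$. It therefore equals $\frac p{p-1}(e^HB_0e)Q(v)$, and
$$\int\chi_B(U)F(\rho Ue)\,dU=p(p+1)(e^HB_0e)\,\mathrm E_v[v^HBv\,F(\rho v)].$$
Set $e=\xi/\|\xi\|$ and $\rho=c\|\xi\|$, and integrate. The event $\xi=0$ contributes nothing because $\int\chi_B\,dU=0$. □

The next two lemmas show that mixing amplitudes makes this part resemble a change of Gaussian covariance.

**Lemma 5.** *For every $\epsilon>0$, there are a finite signed measure $\mu$ and a probability measure $\mu_1$ on $(0,\infty)$ such that $\tau=\mu\circledast m$ satisfies*
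$$\int_{(0,1]}\rho^2d\tau=1,\qquad\int_{(0,1]}\rho^4d|\tau|\le\epsilon,\qquad|\tau|\le\epsilon\,\mu_1\circledast m_0\ \text{ on }(1,\infty).$$

*Proof.* Use the variable $y=\log\rho$, in which $\circledast$ becomes ordinary convolution. Let $X=L^1(\mathbb R,\min\{1,e^{2y}\}dy)$. We first show that $\{f*m:f\in L^1(\mathbb R)\}$ is dense in $X$.

Suppose that $F$, with $|F(y)|\le\min\{1,e^{2y}\}$, annihilates this subspace. The Fourier transform of $m$ has no zero on some compact interval. Wiener's division lemma [20] states that every integrable function with spectrum in that interval has the form $f*m$ with $f\in L^1$. (Apply the usual $L^1$ statement to $m$ convolved with a Gaussian density.) Take a non-zero Schwartz function $\omega$ whose spectrum is a sufficiently short interval. Then
$$\Phi(\lambda)=\int F(y)\omega(y)e^{-i\lambda y}dy$$
vanishes on a real interval. By the bound on $F$, the function $\Phi$ is continuous on the strip $-1\le\mathrm{Im}\,\lambda\le0$ and analytic inside it. Schwarz reflection gives $\Phi\equiv0$, so $F\omega=0$. Since $\omega$ is real analytic, $F=0$ almost everywhere. Density follows from the Hahn–Banach theorem.

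Now take $T\ge1$ and a compactly supported function $\tau_0\ge0$ on $(-\infty,-T]$ with $\int e^{2y}\tau_0\,dy=1$. Choose $f\in L^1$ such that $\tau_1=f*m-\tau_0$ has $\|\tau_1\|_X\le\eta$. Let $\beta=\mathbb 1_{[0,1]}$, $\mu=\beta*f$ and $\tau=\mu*m=\beta*\tau_0+\beta*\tau_1$. Since $\|\beta*\tau_1\|_X\le e^2\eta$,
$$\int_{y\le0}e^{2y}\tau\,dy=\frac{e^2-1}2+O(\eta),\qquad\int_{y\le0}e^{4y}|\tau|\,dy=O(e^{-2T}+\eta).$$

On $y>0$ we have $|\tau|\le\beta*(|\tau_1|\mathbb 1_{y>-1})$, and the second factor has integral at most $e^2\eta$. Fix $R$ with $m_0([-R,R])>0$. Then $\beta\le\mathbb 1_{[-R,R+1]}*m_0/m_0([-R,R])$. Hence $|\tau|\le\mu'*m_0$ on $y>0$, for a positive measure $\mu'$ of mass $O(\eta)$. Taking $T$ large and $\eta$ small, and normalizing, completes the proof. □

**Lemma 6.** *Suppose that $\xi$ has moments of all orders, and let $g(u)=4p\int k(\rho u)\,m(d\rho)$. For every integer $n\ge2$, there is a signed measure $\mu$ on $[1,\infty)$ with $\int c\,d|\mu|<\infty$ such that*
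$$\Big|\int g(cu)\,\mu(dc)-u^2\Big|\le C_nu^{2n}\quad\text{for all }u\ge0.$$

*Proof.* By (20) and uniqueness of the Fourier transform, $g\not\equiv0$. Call a bounded continuous function *regular* if it has an asymptotic expansion $\sum_{j\ge1}a_ju^{2j}$ at zero. Lemma 1 and the moment assumption show that $g$ is regular. Let $\mathcal G$ be the linear space of functions $\int g(c\,\cdot)\,d\mu$, with $\mu$ as in the statement. It is preserved by $f\mapsto f(2\,\cdot)$ and by
$$\mathcal Kf(u)=\int_1^\infty f(cu)c^{-3}dc.$$

Suppose that $f$ is regular with $a_1=0$. Its Mellin transform $f^*(z)=\int_0^\infty f(u)u^{-z-1}du$ is analytic for $0<\mathrm{Re}\,z<4$. Moreover,
$$\mathcal Kf(u)=u^2f^*(2)-u^2\int_0^uf(y)y^{-3}dy$$
is regular, and $(\mathcal Kf)^*(z)=f^*(z)/(2-z)$ for $0<\mathrm{Re}\,z<2$.

If every iterate $\mathcal K^jg$, $j\ge0$, had $a_1=0$, then $g^*(z)/(2-z)^j$ would be analytic at $z=2$ for every $j$. This would force $g^*\equiv0$, and so $g\equiv0$. Hence $\mathcal G$ contains a regular $f$ with $a_1=1$.

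For $j=2,\dots,n-1$ in turn, replace $f(u)$ by $(4^jf(u)-f(2u))/(4^j-4)$. This preserves $a_1$, removes $a_j$, and leaves zero coefficients zero. The result is $u^2+O(u^{2n})$ near zero. Boundedness extends the estimate to all $u$. □

**Proof of the Theorem.** For the upper bound in (a), apply Theorem 2(a) and Corollary 1 with $\bar\lambda=s_+\max_{\mathcal T}\|A\|^2$. By compactness, $\lambda_q$ is bounded away from zero. Lemma 3 and integration of the tail bound give $\mathcal R_N\le C/N$.

All lower bounds use Le Cam's two-point inequality [21]. If two models in the class have DOA vectors at distance $\delta$, and their $N$-sample laws are within total variation distance $1/2$, then
$$\mathcal R_N\ge\delta^2/16.\tag{21}$$
For single-snapshot densities $f_0$ and $f_1$, it suffices that $N\int(\sqrt{f_0}-\sqrt{f_1})^2\le1/4$.

Take $s\sim\mathcal{CN}(0,s_-I)$. Let $\theta^0$ be interior to $\mathcal T$, and obtain $\theta^\delta$ by adding $\delta$ to its first entry. Let $\Delta_\delta$ be the resulting change in $A\Sigma_sA^H$, so that $\|\Delta_\delta\|\le C|\delta|$. At $\theta^\delta$, use the background power $c_*\sigma^2/4-\operatorname{tr}\Delta_\delta/p$. The Gaussian part of $x$ then has covariance $\Gamma+\Delta_\delta^\circ$, for a fixed $\Gamma\succ0$. Denote its density by $\phi_\delta$.

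For the noise (3), $\alpha(w/\sigma)\le\sigma_0^2/\sigma^2+p\|M\|$, where $\|M\|$ is the total mass. Thus, for small $\delta$, the level condition holds whenever $\|M\|\le2\ell$, where $\ell=c_*/(4p)$.

*Lower bound in (a).* Take $M=0$. Since $\int(\sqrt{\phi_\delta}-\sqrt{\phi_0})^2\le C\delta^2$, inequality (21) applies with $\delta=c/\sqrt N$.

*Part (b).* Let $B$ be the derivative of $\Delta_\delta^\circ$ at zero. Given $\epsilon$, take $\mu$, $\mu_1$ and $\tau$ from Lemma 5. At $\theta^\delta$, use the intensity
$$M_\delta=\ell\,dU\Big(\frac{|\mu|}{\|\mu\|}+\mu_1\Big)(dc)-\delta\,\chi_B(U)\,dU\,\mu(dc).$$
For small $\delta$ it is positive and has mass $2\ell$. Its density relative to $M_0$ is $1+\delta\times(\text{a bounded function})$. The joint law of the Gaussian part and the marked Poisson process is therefore differentiable in quadratic mean at zero. This property passes to any measurable function of the data [22, Lemma 25.34]. So the density $f_\delta$ of $x$ satisfies
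$$\int(\sqrt{f_\delta}-\sqrt{f_0})^2=\tfrac14\delta^2\mathcal I+o(\delta^2),\qquad\mathcal I=\int\dot f^2/f_0,\tag{22}$$
where $\dot f$ is the $L^1$ derivative at zero.

Let $W$ be the law of the impulse sum under $M_0$. Split $\tau=\tau'+\tau''$ into its parts on $(0,1]$ and $(1,\infty)$. By (14) and Lemma 4,
$$\dot f=W*\big(\dot\phi-\phi_0*\nu_B[\tau']\big)-f_0*\nu_B[\tau''].\tag{23}$$
We bound both terms, with constants independent of $\epsilon$.

The map $z\mapsto\phi_0(\cdot-z)/\phi_0$ is smooth with values in $L^2(\phi_0)$. Integrate its third-order Taylor expansion against $\nu_B[\tau']$. The terms of orders zero, one and three vanish. By (20) and Lemma 5, the second-order term is $\dot\phi/\phi_0$, because $\dot\phi$ has Fourier transform $-\frac14t^HBt\,e^{-t^H\Gamma t/4}$. The remainder has norm at most $C\int\rho^4d|\tau'|\le C\epsilon$. The Cauchy–Schwarz inequality gives $\int(W*F)^2/(W*\phi_0)\le\int F^2/\phi_0$ for any $F$. Hence the first term of (23), divided by $f_0$, has $L^2(f_0)$ norm at most $C\epsilon$.

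For the second term, let $\nu_1$ be the jump measure of the component $\ell\,dU\,\mu_1(dc)$ of $M_0$. Let $K\sim\mathrm{Poisson}(\ell)$ count the impulses of this component. Lemma 5 gives $|\nu_B[\tau'']|\le C\epsilon\,\nu_1/\ell$. Expanding the Poisson series shows that $f_0*\nu_1=f_0\,\mathrm E[K\mid x]$. The second term, divided by $f_0$, thus has norm at most $C\epsilon\sqrt{\mathrm EK^2}/\ell$.

Since $\ell$ is fixed, $\mathcal I\le C\epsilon^2$. By (22), inequality (21) applies with $\delta=c/(\epsilon\sqrt N)$ for all large $N$. Hence $\liminf N\mathcal R_N\ge c^2/(16\epsilon^2)$. Letting $\epsilon\downarrow0$ proves (b).

*Part (c).* Fix $n$ and take $\mu$ from Lemma 6. Constants may now depend on $n$. For small $h>0$, put $\delta=h^3$ and $B=\Delta_\delta^\circ/h^2$, so that $\|B\|\le Ch$. Let $\mu_h$ be the image of $\mu$ under $c\mapsto hc$. Write the Jordan decomposition
$$\chi_B(U)\,dU\,\mu_h(dc)=M_+-M_-.$$
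Both masses are $O(h)$, so the level condition holds. Use $M_+$ at $\theta^0$ and $M_-$ at $\theta^\delta$. Denote the resulting characteristic functions of $x$ by $\varphi_+$ and $\varphi_-$. By (14), (20) and Lemma 4,
$$\log\varphi_+(t)-\log\varphi_-(t)=\frac{t^HBt}{4\|t\|^2}\left(h^2\|t\|^2-\int g(ch\|t\|)\,\mu(dc)\right).$$
Both characteristic functions are bounded in modulus by $e^{-c\|t\|^2}$. Lemma 6 therefore gives
$$|\varphi_+(t)-\varphi_-(t)|\le Ch^{2n}\|t\|^{2n}e^{-c\|t\|^2}.$$

By Fourier inversion, the two densities differ uniformly by at most $Ch^{2n}$. Since $\int c\,d|\mu|<\infty$, both models satisfy $\mathrm E\|x\|\le C$. Splitting at $\|x\|=R$ bounds their total variation distance by $C(h^{2n}R^{2p}+1/R)$. The choice $R=h^{-2n/(2p+1)}$ gives $Ch^{2n/(2p+1)}$.

Take $h=cN^{-(2p+1)/(2n)}$ with $c$ small. The $N$-sample laws are then within distance $1/4$, and (21) yields
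$$\mathcal R_N\ge c_nN^{-3(2p+1)/n}$$
for all large $N$. Since $n$ is arbitrary, $N^\gamma\mathcal R_N\to\infty$ for every $\gamma>0$.

Finally, remove from $M_\pm$ all amplitudes above a threshold, chosen so that each removed mass is below $1/(8N)$. The $N$-sample distance stays at most $1/2$, and both noises now have moments of all orders. They have zero mean, because $M_\pm$ are invariant under $U\mapsto-U$. If $\mathrm E\xi\xi^H$ is a multiple of $I$, so are their covariances. □
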